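# A Short Proof of the Directional Stability Theorem

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the directional stability theorem of Arutyunov and Izmailov under its original assumptions. The theorem is a local error bound, valid for residuals close to a regular direction, for a smooth parametric inclusion $F(\sigma,x)\in Q$. Here $x$ ranges over a normed space that need not be complete, and $Q\subset\mathbf R^l$ is closed and convex. The proof shrinks one fixed polytope toward the given point and minimizes the residual over the resulting set. It uses no fixed point theorem, variational principle, right inverse, or open mapping theorem. A small modification covers the case in which both spaces are Banach spaces.

*Key words:* directional stability; metric regularity; Robinson's constraint qualification; error bound

*MSC2020 subject classification:* Primary: 49K40, 49J53; secondary: 90C31

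---

## 1. Introduction

Our data are a topological space $\Sigma$ of parameters, a normed linear space $X$, a closed convex subset $Q$ of $Y=\mathbf R^l$, and a mapping $F\colon\Sigma\times X\to Y$. (Only in §5 is $Y$ allowed to be infinite dimensional.) We are interested in the feasible sets

$$D(\sigma)=\{x\in X\mid F(\sigma,x)\in Q\}$$

near a point $\bar x\in D(\bar\sigma)$. For smooth $F$, Robinson's stability theorem [10] (see also Bonnans and Shapiro [3, Theorem 2.87]) gives the local error bound

$$\operatorname{dist}(x,D(\sigma))\le c\operatorname{dist}(F(\sigma,x),Q), \tag{1}$$

provided that the condition

$$\bar y\in\operatorname{int}\left(F(\bar\sigma,\bar x)+\operatorname{im}\frac{\partial F}{\partial x}(\bar\sigma,\bar x)-Q\right) \tag{2}$$

holds with $\bar y=0$. The directional stability theorem of Arutyunov and Izmailov [1, Theorem 4.1] admits any $\bar y$ satisfying (2), and gives an error bound for residuals whose direction is close to $\bar y$. It thus covers both Robinson's constraint qualification and the directional regularity condition of sensitivity analysis.

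The original proof builds continuous right inverses on a cone, uniformly for all operators near the derivative [1, Lemma 2.1]. It keeps the resulting corrections feasible by passing to a relative interior, perturbing a polytope into that interior, and using a compactness argument [1, Lemmas 2.2 and 2.3]. It then shows that a certain mapping leaves a truncated cone invariant, and applies Brouwer's theorem.

Later work treats more general systems, with $X$ complete. Arutyunov et al. [2] extended the theory to Banach spaces. Ioffe [6] placed it within the theory of relative regularity and characterized the directional regularity of convex multifunctions. Ngai and Théra [7], to whom we refer for an account of these two papers, derived slope criteria from Ekeland's principle and used them to prove a perturbation theorem. On this route, one first establishes directional regularity for the linearized system and then transfers it to the nonlinear one. Cibulka and Roubal [4] streamline proofs of perturbation stability by working directly with a general regularity criterion, which also follows from Ekeland's principle.

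The proof below needs none of these constructions. Write the system as an equation for $z=(x,q)$ on the convex set $X\times Q$, and write the residual $q-F(\sigma,x)$ as $ty$ with $y$ near $\bar y$. We look for a solution in the set

$$(1-t)z+t\operatorname{conv}(K\cup\{z\}),$$

where $K\subset X\times Q$ is a fixed polytope. This set lies in $X\times Q$ by convexity, and its diameter is $O(t)$. Hence any solution in it gives the error bound, and the cone of directions plays no further role. An elementary computation shows that a minimizer of the residual over this set is a solution. The only analytic tools are the Weierstrass theorem and the mean value inequality.

The separate ingredients are classical. Lemma 2.1 is a statement of the type of Graves [5], close to the perturbation results of Robinson [9]. Minimizing a residual over a compact set is a textbook step in proving the inverse function theorem (Spivak [11, Theorem 2-11]). The device of aiming past the target and then interpolating comes from Robinson's error bounds for convex systems [8, 9]. The polytope is chosen essentially as in [1, Lemma 2.2], and convex combinations with a small weight also appear in the proof of [1, Lemma 6.1]. Our contribution is the observation that the set displayed above reduces the whole theorem to one elementary existence statement.

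That statement is proved in §2. In §3, we deduce the basic stability theorem [1, Theorem 3.1], without its assumptions that the convex constraint set is closed and has nonempty relative interior. The directional stability theorem follows in §4. Section 5, on which the earlier sections do not depend, adapts the argument to Banach spaces.

We write $B_\delta(y)$ for the closed ball with center $y$ and radius $\delta$, and $\operatorname{int}$, $\operatorname{cl}$, $\operatorname{conv}$, $\operatorname{im}$ for interior, closure, convex hull, and range. For a convex set $S$, we put $\operatorname{cone}S=\{ty\mid t\ge0,\ y\in S\}$. A mapping is $\varepsilon$-Lipschitz if it is Lipschitz continuous with constant $\varepsilon$.

## 2. Auxiliary lemma

Let $Z$ be a normed linear space, and let $A\colon Z\to Y$ be a continuous linear operator. The lemma says that a mapping has a zero if its linearization covers a ball about $0$ that is large compared with the linearization error.

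**Lemma 2.1.** *Let $C\subset Z$ be a compact convex set of diameter at most $d$, and let $\varphi\colon C\to Y$ be such that $\varphi-A$ is $\varepsilon$-Lipschitz on $C$.*

*If, for some $z\in C$ and some $\gamma>\varepsilon d$,*

$$B_{2\gamma}(0)\subset\varphi(z)+A(C-z), \tag{3}$$

*then $\varphi$ has a zero in $C$.*

**Proof.** Let $w$ minimize the continuous function $\|\varphi(\cdot)\|$ over $C$, and suppose that $r=\|\varphi(w)\|>0$. Put $L_w(v)=\varphi(w)+A(v-w)$, and define $L_z$ likewise. These affine mappings differ by the constant vector $(\varphi-A)(w)-(\varphi-A)(z)$, whose norm is at most $\varepsilon d<\gamma$. Therefore (3) gives $B_\gamma(0)\subset L_w(C)$, and we can choose $v\in C$ with

$$L_w(v)=-\frac{\gamma}{r}\,\varphi(w).$$

Set $s=r/(r+\gamma)$ and $w'=(1-s)w+sv\in C$. Then $L_w(w')=(1-s-s\gamma/r)\varphi(w)=0$, and so

$$\|\varphi(w')\|=\|\varphi(w')-L_w(w')\|\le\varepsilon\|w'-w\|\le\varepsilon sd<s\gamma<r.$$

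This contradicts the choice of $w$. □

## 3. Basic stability theorem: Equations on a convex set

Let $P\subset Z$ be convex, let $\Phi\colon\Sigma\times P\to Y$, and put

$$\Delta(\sigma)=\{z\in P\mid\Phi(\sigma,z)=0\}.$$

For a point $\bar z\in\Delta(\bar\sigma)$ and a continuous linear operator $A\colon Z\to Y$, we use two assumptions.

**(A1)** $\Phi$ is continuous at $(\bar\sigma,\bar z)$.

**(A2)** For every $\varepsilon>0$, there are neighborhoods $U$ of $\bar\sigma$ and $V$ of $\bar z$ such that $\Phi(\sigma,\cdot)-A$ is $\varepsilon$-Lipschitz on $P\cap V$ for all $\sigma\in U$.

**Theorem 3.1.** *Let $Y=\mathbf R^l$, let $P$ be convex, let $\bar z\in\Delta(\bar\sigma)$, and assume* (A1) *and* (A2).

*If $\bar y\in\operatorname{int}A(P-\bar z)$, then there are $\delta>0$ and $c>0$ such that*

$$\operatorname{dist}(z,\Delta(\sigma))\le c\,\|\Phi(\sigma,z)\|$$

*whenever $(\sigma,z)\in\Sigma\times P$ is close enough to $(\bar\sigma,\bar z)$ and $-\Phi(\sigma,z)\in\operatorname{cone}B_\delta(\bar y)$.*

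**Proof.** Translate so that $\bar z=0$. The set $A(P)$ contains a cube centered at $\bar y$. Choose a preimage in $P$ of each vertex, and let $K\subset P$ be the convex hull of these preimages. Then $A(K)$ is the cube, so there are $\delta>0$ and $M>0$ with

$$B_{4\delta}(\bar y)\subset A(K),\qquad K\subset B_M(0). \tag{4}$$

If $\bar y\ne0$, we also take $\delta\le\|\bar y\|/2$. Let $U$ and $V$ be given by (A2) for $\varepsilon=\delta/(4M)$.

Let $(\sigma,z)\in\Sigma\times P$ satisfy $-\Phi(\sigma,z)\in\operatorname{cone}B_\delta(\bar y)$. We may assume that $\Phi(\sigma,z)\ne0$, and write

$$-\Phi(\sigma,z)=ty,\qquad t>0,\quad y\in B_\delta(\bar y),\quad\|y\|\ge\delta.$$

The last inequality is automatic if $\bar y\ne0$, and is achieved by rescaling $y$ if $\bar y=0$. Thus $t\le\|\Phi(\sigma,z)\|/\delta$. By (A1), for $(\sigma,z)$ close enough to $(\bar\sigma,0)$, we therefore have

$$\sigma\in U,\qquad t\le1,\qquad\|z\|\le M,\qquad\|Az\|\le\delta,\qquad B_{2Mt}(z)\subset V.$$

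Consider the polytope

$$C=(1-t)z+t\operatorname{conv}(K\cup\{z\}).$$

It is a compact convex subset of $P$, it contains $z$, and its diameter is at most $d=2Mt$. In particular, $C\subset P\cap V$. Since $\|y+Az-\bar y\|\le2\delta$, it follows from (4) that

$$\Phi(\sigma,z)+A(C-z)\supset t\bigl(A(K)-y-Az\bigr)\supset B_{2\delta t}(0). \tag{5}$$

As $\varepsilon d=\delta t/2$, Lemma 2.1 applies to $\varphi=\Phi(\sigma,\cdot)$ with $\gamma=\delta t$. Hence $C$ meets $\Delta(\sigma)$, and

$$\operatorname{dist}(z,\Delta(\sigma))\le2Mt\le\frac{2M}{\delta}\,\|\Phi(\sigma,z)\|.\qquad\square$$

**Remark 3.1.** This result contains [1, Theorem 3.1]. Hypothesis (H1) of that theorem is (A1). Its hypothesis (H2) provides operators $A_{\sigma,z}$, continuous in $(\sigma,z)$ at $(\bar\sigma,\bar z)$, such that

$$\Phi(\sigma,\tilde z)-\Phi(\sigma,z)-A_{\sigma,z}(\tilde z-z)=o(\|\tilde z-z\|),\qquad z,\tilde z\in P,$$

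uniformly in $(\sigma,z)$ near $(\bar\sigma,\bar z)$. Put $A=A_{\bar\sigma,\bar z}$. For $\sigma$ near $\bar\sigma$ and $z,\tilde z$ near $\bar z$, the remainder has norm at most $(\varepsilon/2)\|\tilde z-z\|$, and $\|A_{\sigma,z}-A\|\le\varepsilon/2$. This gives (A2).

## 4. Directional stability theorem

We now obtain [1, Theorem 4.1]. As in that paper, it suffices to introduce a slack variable.

**Theorem 4.1.** *Let $X$ be a normed linear space, let $Q\subset Y=\mathbf R^l$ be closed and convex, and let $\bar x\in D(\bar\sigma)$. Suppose that the Fréchet derivative $\partial F/\partial x$ exists near $(\bar\sigma,\bar x)$, and that both $F$ and $\partial F/\partial x$ are continuous at $(\bar\sigma,\bar x)$.*

*If $\bar y$ satisfies* (2), *then there are $\delta>0$ and $c>0$ such that*

$$\operatorname{dist}(x,D(\sigma))\le c\,\|F(\sigma,x)-q\| \tag{6}$$

*whenever $(\sigma,x,q)\in\Sigma\times X\times Q$ is close enough to $(\bar\sigma,\bar x,F(\bar\sigma,\bar x))$ and $q-F(\sigma,x)\in\operatorname{cone}B_\delta(\bar y)$.*

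**Proof.** Let $J=(\partial F/\partial x)(\bar\sigma,\bar x)$. Give $Z=X\times Y$ the sum norm, and take

$$P=X\times Q,\qquad\bar z=(\bar x,F(\bar\sigma,\bar x)),\qquad\Phi(\sigma,(x,q))=F(\sigma,x)-q,\qquad A(x,q)=Jx-q.$$

Then (A1) holds. The mapping $\Phi(\sigma,\cdot)-A$ sends $(x,q)$ to $F(\sigma,x)-Jx$. Its derivative tends to $0$ as $(\sigma,x)\to(\bar\sigma,\bar x)$, so the mean value inequality on a small ball about $\bar x$ gives (A2). Moreover,

$$A(P-\bar z)=F(\bar\sigma,\bar x)+\operatorname{im}J-Q,$$

so by (2), Theorem 3.1 applies. The first component of any point of $\Delta(\sigma)$ lies in $D(\sigma)$. Hence $\operatorname{dist}(x,D(\sigma))\le\operatorname{dist}((x,q),\Delta(\sigma))$, and (6) follows. □

The proof of the main theorem is now complete. The estimate can also be put in the form used in [2, 7], in which $q$ does not appear. The convexity argument needed for this is similar to that of [7, Lemma 1].

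**Corollary 4.1.** *Under the assumptions of Theorem 4.1, including* (2), *there are $\delta>0$ and $c>0$ such that* (1) *holds whenever $(\sigma,x)$ is close enough to $(\bar\sigma,\bar x)$ and $F(\sigma,x)\in Q-\operatorname{cone}B_\delta(\bar y)$.*

**Proof.** Let $2\delta$ be the radius provided by Theorem 4.1. Put $f=F(\sigma,x)$ and $r=\operatorname{dist}(f,Q)$. Since $Q$ is closed, we may assume that $r>0$. Write $q_0-f=ty$ with $q_0\in Q$, $t>0$, and $y\in B_\delta(\bar y)$, and choose $p\in Q$ with $\|p-f\|\le2r$. Set

$$\tau=\min\{t,2r/\delta\},\qquad q=(1-\tau/t)p+(\tau/t)q_0\in Q.$$

Then $q-f=\tau y+(1-\tau/t)(p-f)$. The last term vanishes if $\tau=t$, and otherwise has norm at most $2r=\delta\tau$. Thus

$$q-f\in\tau B_{2\delta}(\bar y),\qquad\|q-f\|\le\frac{2(\|\bar y\|+2\delta)}{\delta}\,r.$$

Since $r\le\|f-F(\bar\sigma,\bar x)\|$, the point $q$ tends to $F(\bar\sigma,\bar x)$ as $(\sigma,x)\to(\bar\sigma,\bar x)$. Therefore (6) applies and yields (1). □

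For $\bar y=0$, we have $\operatorname{cone}B_\delta(\bar y)=Y$, and Corollary 4.1 is Robinson's stability theorem for $Y=\mathbf R^l$.

## 5. Extension: The case of Banach spaces

The finite dimension of $Y$ was used only to find a polytope $K$ satisfying (4). In Banach spaces, the setting of [2], a bounded closed convex set can take its place. The step $w\mapsto w'$ is then iterated, in the manner of Graves [5].

**Lemma 5.1.** *Let $Z$ and $Y$ be Banach spaces. Then Lemma 2.1 remains true if $C$ is assumed closed instead of compact, and the right-hand side of* (3) *is replaced by its closure.*

**Proof.** Fix $\theta\in(0,1)$ with $\varepsilon d<\theta\gamma$. Let $w$ be any point of $C$ with $r=\|\varphi(w)\|>0$. Comparing $L_w$ with $L_z$ as before, we get $B_\gamma(0)\subset\operatorname{cl}L_w(C)$. Hence some $v\in C$ satisfies

$$L_w(v)=-\frac{\gamma}{r}\,\varphi(w)+e,\qquad\|e\|\le\theta\gamma-\varepsilon d.$$

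With $s=r/(r+\gamma)$ and $w'=(1-s)w+sv$, we have $L_w(w')=se$, and so

$$\|\varphi(w')\|\le s(\|e\|+\varepsilon d)\le\theta r,\qquad\|w'-w\|\le sd\le\frac d\gamma\,r.$$

Repeat this step, starting from $z$. Either we reach a zero of $\varphi$, or we obtain a sequence in $C$ whose residuals and step lengths are $O(\theta^k)$. Such a sequence converges to a point of $C$, and $\varphi$ vanishes there by continuity. □

**Theorem 5.1.** *Theorem 3.1 remains true when $Z$ and $Y$ are Banach spaces and $P$ is closed and convex. Theorem 4.1 and Corollary 4.1 remain true when $X$ and $Y$ are Banach spaces and $Q$ is closed and convex.*

**Proof.** Let $\bar z=0$, and put $K_n=P\cap B_n(0)$. We begin with the category argument familiar from Robinson [9] and Ursescu [12]. The increasing closed convex sets $\operatorname{cl}A(K_n)$ cover an open ball that is centered at $\bar y$ and contained in $A(P)$. By Baire's theorem, one of them contains a ball $B_\beta(\bar y+h)$, $\beta>0$, whose center lies in that open ball. Increasing $n$, we may assume that it also contains $\bar y-h$. By convexity, it then contains $B_{\beta/2}(\bar y)$.

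Thus (4) holds for $K=K_n$, $M=n$, and all small $\delta>0$, with $\operatorname{cl}A(K)$ in place of $A(K)$. Now follow the proof of Theorem 3.1. Since $z\in P$ and $\|z\|\le M$, we have $z\in K$, so $C=(1-t)z+tK$ is closed. In place of (5), we obtain

$$B_{2\delta t}(0)\subset\operatorname{cl}\bigl(\Phi(\sigma,z)+A(C-z)\bigr),$$

and Lemma 5.1 supplies a zero of $\Phi(\sigma,\cdot)$ in $C$. This proves the first assertion. The second follows because $X\times Q$ is closed and the proofs in §4 make no further use of the dimension of $Y$. □
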